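# On the best possible accuracy for the learning rate of Exp3 when the initial preference is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aubert, Lehéricy and Reynaud-Bouret showed that when one of two arms has zero loss, a constant learning rate of Exp3 cannot be estimated from $n$ choices at better than a logarithmic rate. They conjectured that the true obstruction is a power of the iterated logarithm $\log^* n$. We determine the minimax rate for every nonzero pair of constant losses $\pi_1\ge\pi_2$, when the initial preference of the subject is not known exactly. The rate is $(\log^* n)^{-1/2}$ if $\pi_2=0$, with a sharp constant. It is $(\pi_1/\pi_2)^{(\log^* n)/2}/\sqrt n$ if $0<\pi_2<\pi_1$, and $\sqrt{\log^* n/n}$ if $\pi_1=\pi_2$. The parametric rate is therefore never attained. We also construct a reversal experiment in which the learning rate is the only unknown and the minimax rate is still $(\log^* n)^{-1/2}$.

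## 1. Introduction

### 1.1 Context

Two rats are placed in turn in a box with two levers. The first gives up the punished lever sooner than the second. Does it learn faster, or did it already lean towards the other lever when it came in? An experimenter who fits a learning model to each animal hopes that a long session will settle the matter. We compute how much a session of $n$ trials can tell.

The theory of such fits starts with Aubert, Lehéricy and Reynaud-Bouret (2023), hereafter ALR. Their subject follows the Exp3 algorithm (Auer et al., 2002), starts from the uniform distribution and faces constant losses. Their two results on the estimation error concern two arms, one of which has zero loss. For a constant learning rate and any $\beta>0$, some pairs of values at distance $(\log n)^{-1-\beta}$ cannot be told apart (their Theorem 3.2). For a learning rate of order $n^{-\alpha}$, a maximum likelihood estimator (MLE) computed on the first $O(n^\alpha)$ choices has relative error $O(n^{-\alpha/4})$ (their Proposition 5.2). ALR conjecture that the first bound can be raised to a power of $1/\log^* n$, and leave open whether the second is tight.

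Later work (Aubert et al., 2024, 2025) gives oracle inequalities for prediction on the truncated sample, of parametric order up to logarithmic factors. We know of no published lower bound beyond that of ALR. The literature on inverse bandits also observes a learner, but estimates rewards or beliefs about them (Guo et al., 2022; Petriconi et al., 2026).

### 1.2 Why an unknown initial preference?

Real subjects have side biases, and practitioners are advised to model them (Wilson and Collins, 2019). For Exp3 this matters a great deal, because the update rule amplifies any change in the initial state. With an exactly uniform start, the conjecture of ALR fails in their setting (Remark 3.3). We show that it becomes true when the start is only known to lie in an interval, however small.

A related effect is known for deterministic chaotic systems observed with noise. There, estimating the parameter and the initial condition jointly destroys exponential accuracy (Horbelt and Timmer, 2003; Spoto and Milani, 2015; Marò and Bonanno, 2020). From that field we borrow the idea of recovering an orbit by iterating backwards along its symbols (see Papadopoulos and Wornell, 1995). Our recursion is random and is not uniformly expanding, and its long excursions determine the rates. We control them by drift inequalities (Meyn and Tweedie, 1993), which Riou and Honda (2026) also use for the dynamics of Tsallis-INF.

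### 1.3 Contributions

In Section 3, one arm has zero loss. We prove that the minimax squared relative error is equivalent to $1/\log^* n$. We then obtain the same order with a known uniform start, by reversing the losses once.

In Section 4, both losses are positive. We prove matching lower and upper bounds, which are slower than $n^{-1/2}$ by an unbounded factor.

In Section 5, the learning rate is of order $n^{-\alpha}$ and one loss is zero. We prove that the minimax relative error is of order $n^{-\alpha/2}$, even when all $n$ choices are used.

## 2. Model and notation

### 2.1 Notation

We observe the choices $I_1^n\in\{1,2\}^n$ and write $\mathcal F_t=\sigma(I_1^t)$. The losses are known and satisfy $1\ge\pi_1\ge\pi_2\ge0$ and $\pi_1>0$. The learning rate $\eta$ lies in a known interval $[r,R]$, with $0<r<R$. We estimate
$$\theta=\log\eta\in\Theta=[\log r,\log R],$$
so that errors on $\theta$ are relative errors on $\eta$. A dot denotes a derivative in $\theta$.

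Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}$ and $\log^* y=\min\{k:\mathrm{tow}(k)\ge y\}$. This differs from the definition of ALR by a bounded amount (Lemma A.1). We write $L=\log^* n$.

The positive constants $c,C$ depend only on $r,R,\pi_1,\pi_2$ and may change from line to line. The symbols $o$, $O$ and $O_{\mathbb P}$ are uniform in the unknown parameters.

### 2.2 Learning model: Exp3 with an initial preference

Exp3 draws arm $i$ with probability $p_{i,t}$, multiplies the weight of that arm by $\exp(-\eta\pi_i/p_{i,t})$, and normalizes. Put
$$x_t=\log(p_{2,t}/p_{1,t}),\qquad q(x)=\frac1{1+e^x},\qquad a=\eta\pi_1,\qquad b=\eta\pi_2 .$$
Then $I_t=1$ with conditional probability $q(x_t)$, and $x_{t+1}=F_{I_t}(x_t)$, where
$$F_1(x)=x+a(1+e^{x}),\qquad F_2(x)=x-b(1+e^{-x}).$$
Both maps are increasing diffeomorphisms of $\mathbb R$.

The initial preference $x_1=w$ is only known to lie in $[-h,h]$, where $0<h\le1$. The model of ALR corresponds to $w=0$. We write $\mathbb P_{\theta,w}$ for the law of the choices.

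## 3. One arm with zero loss

### 3.1 Waiting times and backward trajectories

Assume $\pi_2=0$. Let $T_0=0$, let $T_i$ be the time of the $i$-th pull of arm 1, and let $G_i=T_{i+1}-T_i$. The state moves only at these pulls, through the values $y_0=w$ and $y_{i+1}=F_1(y_i)$. As ALR observed, the $G_i$ are independent geometric variables with parameters $q(y_i)$, and $y_i$ grows like a tower of exponentials. About $\log^* n$ waiting times are therefore observed.

For fixed $w$, the late waiting times are very sensitive to $\theta$. The next result shows that a small change of $w$ cancels this sensitivity at all levels of the tower at once.

**Proposition 3.1.** *Fix $N\ge1$ and $z\in\mathbb R$. Let $Y_N(\theta)=z$ and $Y_i(\theta)=F_1^{-1}(Y_{i+1}(\theta))$ for $i<N$. Then*
$$0\le-\dot Y_i\le1+e^{-Y_i}.$$
*In the submodel $\theta\mapsto\mathbb P_{\theta,Y_0(\theta)}$, the Fisher information of $(G_0,\dots,G_{N-1})$ is at most $N+(1+1/a)e^{-Y_0}$.*

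*Proof.* See Section A.1.1.

### 3.2 The exact minimax risk

Let $\mathcal R_n(h)=\inf_{\hat\theta}\sup_{\theta\in\Theta,\,|w|\le h}\mathbb E_{\theta,w}(\hat\theta-\theta)^2$.

**Theorem 3.2.** *Assume $\pi_2=0$. For $n\ge2$ and $0<h\le1$,*
$$\frac1{\log^* n+Ch^{-2}}-\frac Cn\ \le\ \mathcal R_n(h)\ \le\ \frac{1+o(1)}{\log^* n}.$$
*In particular, $(\log^* n)\,\mathcal R_n(h)\to1$ for every fixed $h$.*

*Proof.* See Section A.1.2.

The upper bound is attained by an explicit estimator. With $k=\lceil\sqrt L\rceil$, it is the projection on $\Theta$ of
$$-\log\Big(\frac{\pi_1}{L-2k}\sum_{i=k}^{L-k-1}\frac{G_i}{\log(1+G_{i+1})}\Big).\tag{1}$$
If $L\le 2k$ or $T_{L-k+1}>n$, it takes an arbitrary value in $\Theta$.

**Remark 3.3.** No such lower bound holds when $w=0$ is known. Let $\eta>\eta'$ lie in $[r,R]$. Since $y_i=a\sum_{j<i}(1+e^{y_j})$, induction gives $y_i(\eta)\ge(\eta/\eta')y_i(\eta')$. Take the last $i$ with $y_i(\eta')\le\frac12\log n$. Then
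$$\Delta:=y_i(\eta)-y_i(\eta')\ge(\eta/\eta'-1)(\log\log n-C).$$
For $M\le\sqrt n$, the event $\{T_{i+1}\le Me^{y_i(\eta')}\}$ is observable. It has probability at least $1-C/M$ under $\eta'$, by Markov's inequality, and at most $Me^{-\Delta}$ under $\eta$. The two values are thus separated as soon as $(\eta-\eta')\log\log n\to\infty$.

### 3.3 A reversal experiment with a known start

The conjectured rate also occurs without any nuisance parameter. Let the subject start from the uniform distribution. Let the losses $(\pi_1,\pi_2)$ be $(0,1)$ at trials 1 and 2, and $(1,0)$ afterwards. Take $[r,R]=[0.1,0.8]$, the range used in the simulations of ALR.

**Theorem 3.4.** *In this experiment, for all large $n$, there are two points of $\Theta$ at distance $c/\sqrt{\log^* n}$ such that every test between them errs with probability at least $1/48$ under one of them. Moreover,*
$$\frac{c}{\log^* n}\le\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta(\hat\theta-\theta)^2\le\frac{1+o(1)}{\log^* n}.$$

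*Proof.* See Section A.1.3.

A faster learner that is punished twice at the start has a stronger preference to undo. For suitable pairs of learning rates, this handicap exactly offsets its greater speed.

## 4. Two positive losses

### 4.1 The minimax rate

Assume $\pi_2>0$ and define
$$\rho=\frac{\pi_1}{\pi_2},\qquad \Lambda_n=\sum_{k=0}^{\log^* n}\rho^k,\qquad \varepsilon_n=\sqrt{\frac{\Lambda_n}{n}}.$$
Thus $\Lambda_n$ is of order $\rho^{\log^* n}$ if $\pi_1>\pi_2$, and of order $\log^* n$ if $\pi_1=\pi_2$.

**Theorem 4.1.** *Assume $\pi_2>0$.*

*(i) For all $n\ge1$, $0<h\le1$ and $0<\delta\le|\Theta|/2$, every estimator satisfies*
$$\sup_{\theta\in\Theta,\,|w|\le h}\mathbb P_{\theta,w}\big(|\hat\theta-\theta|\ge\delta\min(h,\varepsilon_n)\big)\ge\frac12-C\delta .$$

*(ii) There is an estimator such that, for all $M\ge1$,*
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta,\,|w|\le1}\mathbb P_{\theta,w}\big(|\hat\theta-\theta|\ge M\varepsilon_n\big)\le CM^{-2/3}.$$

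*Proof.* See Section A.2.5. The main steps are described below.

The lower bound keeps its full strength when $h=\varepsilon_n$. An uncertainty of $n^{-1/2+o(1)}$ about the uniform start is thus enough to rule out the parametric rate.

### 4.2 Sketch of proof

1. For the upper bound, we build an estimating function that is small at the true parameter and steep on all of $\Theta$.
2. For the lower bound, we draw $w$ at random, reveal the final state divided by $\eta$, and bound the Fisher information of this easier experiment.
3. Both the slope and the information are governed by the time the subject spends undecided, which is of order $n/\Lambda_n$.
4. Both computations run Exp3 backwards, and need derivative bounds that do not deteriorate with $n$.

We state the corresponding results in reverse order. They are proved in Sections A.2.1 to A.2.4.

#### 4.2.1 Step 4: Regularity of the backward trajectories

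Given a word $I_1^n$ and $z\in\mathbb R$, define
$$X_{n+1}(\theta)=ze^\theta,\qquad X_t(\theta)=F_{I_t}^{-1}(X_{t+1}(\theta)).\tag{2}$$

**Lemma 4.2.** *For all words and all $z$, $t$ and $\theta\in\Theta$, we have $|\dot X_t|+|\ddot X_t|\le C(1+|X_t|)$.*

#### 4.2.2 Step 3: Time spent undecided

For a large enough constant $s_0$, let
$$V_n=\#\{t\le n:|x_t|\le s_0\},\qquad H_n=\sum_{t\le n}e^{-|x_t|/2}.$$

**Proposition 4.3.** *Uniformly in $\theta\in\Theta$ and $|w|\le1$:*

*(a) $H_n\le CV_n+O_{\mathbb P}(\sqrt n)$;*

*(b) $\mathbb EH_n\le Cn/\Lambda_n$;*

*(c) $\mathbb P(V_n<k)\le Ck\Lambda_n/n$ for every integer $k\ge1$.*

The intuition is as follows. A pull of arm 1 at a high level $x$ sends the state to about $ae^x$. These jumps raise the state at mean speed $a$, and it comes down at speed $b$. Each of the $\log^* n$ levels of the tower therefore takes about $\rho$ times as long as the level below.

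#### 4.2.3 Step 2: Fisher information

Let $\mu_h$ be the probability density proportional to $(h^2-w^2)_+^4$.

**Proposition 4.4.** *If $w$ is drawn from $\mu_h$, the Fisher information about $\theta$ in $(I_1^n,\,x_{n+1}/\eta)$ is at most $C(h^{-2}+n/\Lambda_n)$.*

#### 4.2.4 Step 1: The estimating function

Fix a nonnegative $C^2$ function $\varphi$ with support in $[1,2]$ and integral 1. Let $\phi(x)=\varphi(x/u)$, where $u$ is a large constant. Let $A_t$ be the number of consecutive pulls of arm 2 immediately before trial $t$. For a small constant $\beta\in(0,1]$, put
$$\chi_t=\exp\Big(-\frac\beta u(u^2-A_t)_+\Big),\qquad \psi(x,i)=\phi(x)\Big(\frac{\mathbb 1_{i=1}}{q(x)}-1\Big).$$
With $X_t(\theta)$ given by (2) for the observed word and $z=0$, define
$$\Psi_n(\theta)=\sum_{t=1}^n\chi_t\,\psi(X_t(\theta),I_t),\qquad \hat\theta\in\operatorname*{argmin}_{\Theta}|\Psi_n|.\tag{3}$$
The weights $\chi_t$ select the excursions that cross the whole window $[u,2u]$ on their way down.

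**Proposition 4.5.** *There are constants $\beta$ and $u$ such that, under $\mathbb P_{\theta_0,w}$ and uniformly in $\theta_0\in\Theta$ and $|w|\le1$:*

*(a) $\mathbb P\big(|\Psi_n(\theta_0)|\ge y\sqrt{n/\Lambda_n}\big)\le Cy^{-2}+o(1)$ for every fixed $y>0$;*

*(b) $\inf_\Theta\dot\Psi_n\ge cV_n-O_{\mathbb P}(\sqrt n)$.*

## 5. Decreasing learning rate

We return to $\pi_2=0$. As in Section 5 of ALR, let $\eta=\eta_0/(\pi_1n^\alpha)$, where $\alpha\in(0,1)$ is known and $\eta_0\in[r,R]$. In this section the constants may also depend on $\alpha$, $h$ and $\gamma$.

**Proposition 5.1.** *For fixed $h\in(0,1]$ and all large $n$,*
$$cn^{-\alpha}\le\inf_{\hat\eta_0}\ \sup_{\eta_0\in[r,R],\,|w|\le h}\mathbb E(\hat\eta_0-\eta_0)^2\le Cn^{-\alpha}.$$
*For any fixed $\gamma\in(0,1/(8R)]$, the upper bound is attained using only the first $\lfloor\gamma n^\alpha\rfloor$ choices.*

*Proof.* See Section A.3.

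The error $n^{-\alpha/4}$ of ALR can therefore be improved to $n^{-\alpha/2}$, without knowledge of the start. It cannot be improved further in this model, so their truncation costs only a constant factor.

## 6. Conclusion

With an unknown initial preference, no pair of constant losses allows a constant learning rate to be estimated at the parametric rate. The practical difference between the cases is nevertheless large. With a zero loss, a longer session adds almost nothing. With two positive losses, the error is $n^{-1/2+o(1)}$.

Our results are limited to two arms. The estimators (1) and (3) serve to establish the rates and are not designed for realistic sample sizes. We make no claim about the MLE.

## A. Missing proofs

Section A.4 contains a lemma on towers and the two classical inequalities used for the lower bounds.

### A.1 For a zero loss

#### A.1.1 Proof of Proposition 3.1

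Put $d_i=-\dot Y_i$ and $J_i=1+ae^{Y_i}$, so that $d_N=0$. Differentiating $Y_{i+1}=Y_i+a(1+e^{Y_i})$ gives
$$J_id_i=d_{i+1}+(Y_{i+1}-Y_i),\qquad\text{that is,}\qquad d_i-1=\frac{d_{i+1}-1+a}{J_i}.\tag{4}$$
Since $Y_{i+1}\ge Y_i$ and $(e^{-Y_i}+a)/J_i=e^{-Y_i}$, backward induction yields
$$1-\prod_{j=i}^{N-1}J_j^{-1}\le d_i\le1+e^{-Y_i}.\tag{5}$$

For a geometric variable $G$ with parameter $q(y)$, the score in $y$ is $q(y)G-1$. Its variance is $1-q(y)=(1+e^{-y})^{-1}$. The information is therefore
$$\sum_{i<N}\frac{d_i^2}{1+e^{-Y_i}}\le N+\sum_{i<N}e^{-Y_i}.$$
Finally, $Y_i\ge Y_0+ia$ and $(1-e^{-a})^{-1}\le1+1/a$. ∎

#### A.1.2 Proof of Theorem 3.2

*Lower bound.* Let $\theta_0$ be the midpoint of $\Theta$, and let $(y_i)$ be the sequence associated with $(\theta_0,0)$. Let $N$ be the first index with $y_N\ge2\log n$. By Lemma A.1, $N\le L+C$.

Apply Proposition 3.1 with $z=y_N$. We have $Y_0(\theta_0)=0$, and $|\dot Y_0|\le4$ as long as $|Y_0|\le1$. Hence $|Y_0(\theta)|\le h$ whenever $|\theta-\theta_0|\le\delta:=\min(h/4,|\Theta|/2)$.

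In this submodel, $\mathbb P(G_N\le n)\le nq(z)\le1/n$. Outside that event, $I_1^n$ equals a fixed function of $(G_0,\dots,G_{N-1})$. We may restrict attention to estimators with values in $\Theta$, so Lemma A.2(a) gives
$$\mathcal R_n(h)\ge\frac1{N+e\,(1+1/a_{\min})+10\delta^{-2}}-\frac{|\Theta|^2}{n},\tag{6}$$
where $a_{\min}=r\pi_1$ is the smallest possible value of $a$.

*Upper bound.* We prove it uniformly over $w$ in any fixed bounded interval. By Lemma A.1, for large $n$,
$$y_k\ge L^2,\qquad y_{L-k}\le\mathrm{tow}(L-3)\le\log\log n.$$
Thus $\mathbb ET_{L-k+1}\le L(1+\log n)$, and $\mathbb P(T_{L-k+1}>n)=o(1/L)$.

Let $G$ be geometric with parameter $q(y)$, and let $y,s\ge0$. A union bound gives $\mathbb P(1+G<e^{y-s})\le e^{-s}$, and Markov's inequality gives $\mathbb P(1+G>e^{y+s})\le3e^{-s}$. Outside an event of probability at most $4Le^{-L^2}$, we therefore have
$$|\log(1+G_{i+1})-y_{i+1}|\le y_i\qquad(k\le i<L-k).$$
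Since $y_{i+1}=y_i+a/q(y_i)$, this implies $\log(1+G_{i+1})=(1+O(e^{-L}))\,a/q(y_i)$. The quantity (1) then equals
$$\theta-\log W+O(e^{-L}),\qquad W=\frac1\nu\sum_{i=k}^{L-k-1}q(y_i)G_i,\qquad\nu=L-2k.$$

The summands of $W$ are independent, with mean 1, variance at most 1 and bounded fourth moments. Hence $\mathbb E(W-1)^2\le1/\nu$ and $\mathbb P(|W-1|>\nu^{-1/8})\le C\nu^{-3/2}$. When $|W-1|\le\nu^{-1/8}$, we have $|\log W|\le(1+o(1))|W-1|$. The exceptional events have total probability $o(1/L)$, and the error on them is at most $|\Theta|$. The risk is therefore at most $(1+o(1))/L$. ∎

#### A.1.3 Proof of Theorem 3.4

The state $x_3$ is bounded. For the upper bound, condition on the first two choices and apply the preceding proof to $I_3^n$.

For the lower bound, consider $\mathcal E=\{I_1=I_2=2\}$. This event has probability $q(2\eta)/2\ge1/12$, and on it
$$x_3=w(\theta):=-3\eta-\eta e^{2\eta}\in[-7,0],\qquad -\dot w=|w|+2\eta^2e^{2\eta}.$$
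Let $y_0(\theta)=w(\theta)$ and $y_{i+1}(\theta)=F_1(y_i(\theta))$, with $a=\eta$. Let $N$ be the first index such that $y_N\ge2\log n$ on all of $\Theta$. By Lemma A.1, $N\le L+C$. Differentiating the recursion and comparing with (4) gives
$$\dot y_N=(\dot w+d_0)\prod_{i<N}J_i,$$
where $d_i$ and $J_i$ are evaluated along $(y_i(\theta))$. We determine the sign of $\dot y_N$ near both ends of $\Theta$.

- If $\eta\in[0.1,0.105]$, then $-\dot w<0.48$. For large $n$ we have $J_{N-1}\ge2$, so (5) gives $d_0\ge1/2$. Hence $\dot y_N>0$.
- If $\eta\in[0.7,0.8]$, let $j$ be the first index with $y_j\ge0$. Then $y_j\le1.6$, and $d_j\le2$ by (5). By (4), $d_i\le d_{i+1}+y_{i+1}-y_i$, so $d_0\le|w|+3.6$. Since $2\eta^2e^{2\eta}>3.9$, we get $\dot y_N<0$.

Let $\epsilon=c_0/\sqrt L$, with $0<c_0<\log1.05$. The continuous function $y_N(\theta+\epsilon)-y_N(\theta)$ is positive at $\theta=\log r$ and negative at $\theta=\log R-\epsilon$. So there are $\theta_1$ and $\theta_2=\theta_1+\epsilon$ in $\Theta$ with $y_N(\theta_1)=y_N(\theta_2)=:z$.

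For this $z$, the submodel of Proposition 3.1 satisfies $Y_0(\theta_j)=w(\theta_j)$ for $j=1,2$. Since $Y_0$ is monotone, $Y_0\ge-7$ on $[\theta_1,\theta_2]$. The information there is at most $L+C$. As before, $\mathbb P(G_N\le n)\le1/n$. By Lemma A.2(b), the two conditional laws of $I_3^n$ given $\mathcal E$ are at total variation distance at most
$$\frac\epsilon2\sqrt{L+C}+\frac2n,$$
which is at most $1/2$ for small $c_0$ and large $n$.

The two error probabilities of any test thus sum to at least $\frac1{12}\cdot\frac12$, which proves the first claim. Applying it to the test that selects the $\theta_j$ closest to $\hat\theta$ gives a maximal risk of at least $(\epsilon/2)^2/48$. ∎

### A.2 For positive losses

Put $b_0=r\pi_2$, so that $b_0\le b\le a\le R$. Let $\sigma_t=1$ if $I_t=1$ and $\sigma_t=-1$ otherwise, and let $a_t=\eta\pi_{I_t}$. A *trajectory* is any sequence satisfying
$$X_{t+1}=X_t+\sigma_ta_t(1+e^{\sigma_tX_t}).$$
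Both $(x_t)$ and the sequences (2) are trajectories. Write
$$J_t=F_{I_t}'(X_t)=1+a_te^{\sigma_tX_t},\qquad\lambda_t=1-1/J_t.$$
Step $t$ is *expanding* if $\sigma_tX_t\ge-2R$, and *returning* otherwise. A *block* is a maximal interval of identical choices. A *switch* is a time $t<n$ with $I_t\ne I_{t+1}$. The following facts are immediate from the recursion.

- **(F1)** At an expanding step, $J_t\ge1+c$ and $|X_{t+1}|\le CJ_t$.
- **(F2)** At a returning step, $X_{t+1}$ has the sign of $X_t$ and $|X_{t+1}|\le|X_t|-b_0$. Consequently, if $t$ is a switch, step $t$ or step $t+1$ is expanding.
- **(F3)** Within a block, a trajectory is monotone with steps of length at least $b_0$. At most $1+l/b_0$ trials of a block have $X_t$ in a given interval of length $l$.

#### A.2.1 Proof of Lemma 4.2

We first prove the following claim. If nonnegative numbers satisfy $k_{n+1}\le|X_{n+1}|$ and $k_t\le D+k_{t+1}/J_t$ for a constant $D$, then
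$$k_t\le B_1(|X_t|+B_2),$$
where $B_1=\max(1,D/b_0)$ and $B_2$ is a large constant.

We use backward induction. At a returning step, (F2) gives
$$k_t\le D+B_1(|X_t|-b_0+B_2)\le B_1(|X_t|+B_2).$$
At an expanding step, (F1) gives $k_t\le D+CB_1+B_1B_2/(1+c)$, which is at most $B_1B_2$ if $B_2$ is large. This proves the claim, and also shows that $k_t$ is bounded at expanding steps.

Differentiating the recursion gives
$$\dot X_{t+1}=J_t\dot X_t+(X_{t+1}-X_t),\tag{7}$$
$$\ddot X_{t+1}=J_t\ddot X_t+\sigma_ta_t+\sigma_t(J_t-1)(1+\sigma_t\dot X_t)^2,$$
with $\dot X_{n+1}=\ddot X_{n+1}=X_{n+1}$. Since $|X_{t+1}-X_t|\le(R+1)J_t$, the claim applies to $k_t=|\dot X_t|$.

It follows that $\lambda_t(1+|\dot X_t|)^2\le C$. Indeed, $\dot X_t$ is bounded at expanding steps, and $\lambda_t\le Re^{-|X_t|}$ at returning steps. The claim therefore applies to $k_t=|\ddot X_t|$ as well. ∎

#### A.2.2 Proof of Proposition 4.3

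Choose $s_0\ge\max(1,2R)$ such that $q(s_0)\le b_0/4$ and $e^{-s_0/2}\le b_0/2$. By adjusting $C$, we may assume that $n$ is large.

For a Lipschitz function $\Phi$, let $\mathcal L\Phi(x)=\mathbb E[\Phi(x_{t+1})-\Phi(x_t)\mid x_t=x]$. The probability of each move times its length equals $a$ or $b$. Hence
$$\mathcal L\Phi(x)=a\,\langle\Phi'\rangle_{[x,F_1(x)]}-b\,\langle\Phi'\rangle_{[F_2(x),x]},\tag{8}$$
where the brackets denote averages over intervals. Note that $[F_2(x),x]\subset[0,x]$ when $x\ge s_0$.

*Proof of (a).* Take $\Phi(x)=-e^{-|x|/2}$. For $x>s_0$,
$$\mathcal L\Phi(x)\le q(x)e^{-x/2}-\frac b2e^{-x/2}\le-\frac{b_0}4e^{-x/2}.$$
The case $x<-s_0$ is symmetric, and $\mathcal L\Phi\le1$ everywhere. Summing over $t$ gives
$$H_n\le C(V_n+1)+\mathcal M_n,\tag{9}$$
where $\mathcal M_n$ is a centered martingale with bounded increments. This proves (a).

*Proof of (b).* Fix $s\in[-s_0,s_0+R]$. Let $u_0=|s|$ and $u_{j+1}=F_1(u_j)+2b$, and define
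$$W=\mathbb E\,\#\{t\le n:s-a/2\le x_t<s\},\qquad W_j=\mathbb E\,\#\{t\le n:s\le x_t\le u_j\}.$$
Take $\Phi'=\mathbb 1_{[s,F_1(u_j)]}$. The first term of (8) is nonnegative, equals $a$ on $[s,u_j]$, and is at least $aq(s)/2$ on $[s-a/2,s)$. The subtracted term is at most $b$ and vanishes outside $[s,u_{j+1}]$. The oscillation of $\Phi$ is at most $2u_{j+1}$. Summing over $t$ and taking expectations,
$$aW_j+\tfrac12aq(s)W-bW_{j+1}\le2u_{j+1}.$$

Let $K$ be the last index with $u_K\le\sqrt n$. By Lemma A.1, $K\ge\max(1,L-C)$. For $j<K$, the last display gives
$$W_{j+1}\ge\rho W_j+\big(\tfrac12q(s)W-2\sqrt n/b_0\big).$$
Iterating,
$$n\ge W_K\ge\big(\tfrac12q(s)W-2\sqrt n/b_0\big)\sum_{j<K}\rho^j.$$
The sum is at least $c\Lambda_n$, and $\Lambda_n\le C\sqrt n$. Hence $W\le Cn/\Lambda_n$. A bounded number of the intervals $[s-a/2,s)$ cover $[-s_0,s_0]$, so $\mathbb EV_n\le Cn/\Lambda_n$. Taking expectations in (9) proves (b).

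*Proof of (c).* Now let $u_0=s_0$ and $u_{j+1}=e^{u_j/2}$. Let $K\le L+C$ be the first index with $u_K\ge n$. Define
$$g_K=0,\qquad g_j=\frac{1+ag_{j+1}}{b-1/u_{j+1}}\quad(j<K).$$
The denominators lie in $[b/2,b]$. The sequence $(g_j)$ is thus decreasing, and $g_j\ge1/R$ for $j<K$. Since $\sum_j1/u_j\le C$,
$$g_0\le\frac1b\prod_{j<K}\Big(1-\frac1{bu_{j+1}}\Big)^{-1}\sum_{j<K}\rho^j\le C\Lambda_n.$$
Let $g$ equal $g_0$ on $[0,u_0)$, $g_j$ on $[u_j,u_{j+1})$ for $j<K$, and $0$ on $[u_K,\infty)$. Put $\Phi(x)=\int_0^{|x|}g$.

Let $x\in[u_j,u_{j+1})$ with $j<K$. The interval $[x,F_1(x)]$ has length at least $au_{j+1}^2$, and the part of it below $u_{j+1}$ has length at most $u_{j+1}$. By (8),
$$\mathcal L\Phi(x)\le ag_{j+1}+g_j/u_{j+1}-bg_j=-1.$$
At $-x$ the roles of $a$ and $b$ are exchanged, which can only lower this bound. Moreover, $\mathcal L\Phi\le2Rg_0$ everywhere. Thus
$$\mathcal L\Phi(x)\le-1+C\Lambda_n\mathbb 1_{|x|\le s_0}\qquad\text{for }|x|<n.$$

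Let $\tau$ be the first $t\ge0$ such that $t=n$, $|x_{t+1}|\ge n$ or $V_t\ge k$. By optional stopping,
$$\mathbb E[\Phi(x_{\tau+1})+\tau]\le\Phi(w)+Ck\Lambda_n\le Ck\Lambda_n.$$
On $\{V_n<k\}$, either $\tau=n$ or $\Phi(x_{\tau+1})\ge n/R$. Markov's inequality gives (c). ∎

#### A.2.3 Proof of Proposition 4.4

For a fixed word, $w\mapsto z=e^{-\theta}x_{n+1}$ is a diffeomorphism of $\mathbb R$ with derivative $e^{-\theta}\prod_tJ_t$. The pair $(I_1^n,x_{n+1}/\eta)$ therefore has density
$$f_\theta(I_1^n,z)=\mu_h(X_1)\,e^\theta\prod_{t=1}^n\frac{q(\sigma_tX_t)}{J_t},$$
where $X_t$ is given by (2). This density is $C^2$ in $(\theta,z)$. It has compact support in $z$, locally uniformly in $\theta$, and its first two derivatives vanish wherever it does. Differentiating its total mass twice shows that the Fisher information equals $-\mathbb E[\partial_\theta^2\log f_\theta]$. The bounds below show that this expectation is finite.

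With $\ell(y)=\log(1+e^y)$,
$$\log f_\theta=\log\mu_h(X_1)+\theta-\sum_t\big[\ell(\sigma_tX_t)+\ell(\sigma_tX_t+\log a_t)\big].$$
We have $0\le\ell''\le\ell'\le\min(1,e^y)$, and $|X_1|\le1$ on the support. Lemma 4.2 gives
$$|\partial_\theta^2\log f_\theta|\le C\big(|(\log\mu_h)'|+|(\log\mu_h)''|\big)(X_1)+C\sum_t(1+X_t^2)\min(1,e^{\sigma_tX_t}).$$
Under $f_\theta$, the backward trajectory is the true one, so $X_t=x_t$ and $X_1=w$. By direct integration, the first term has expectation at most $Ch^{-2}$. For the second,
$$\mathbb E[\min(1,e^{\sigma_tx_t})\mid w,\mathcal F_{t-1}]\le2e^{-|x_t|}.$$
Its expectation is thus at most $C\,\mathbb EH_n$, and Proposition 4.3(b) concludes. ∎

#### A.2.4 Proof of Proposition 4.5

In this proof, $c$ and $C$ do not depend on $\beta$ or $u$. The symbols $O_u$ and $O_{\mathbb P}$ may depend on both. We choose $\beta$ first, and then $u$ large.

**Reconstruction and proof of (a).** Let $k=\lceil(\log n)^2\rceil$. Let $n'$ be the $k$-th last switch, or $0$ if there are fewer than $k$ switches. By (F1) and (F2), for $t\le n'$ the map $F_{I_n}\circ\dots\circ F_{I_t}$ has derivative at least $(1+c)^{k/2}$ everywhere.

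Since $\mathbb E|x_{t+1}-x_t|=a+b$, the event $\{|x_{n+1}|\le n^2\}$ has probability $1-O(1/n)$. On this event, for large $n$,
$$|X_t(\theta_0)-x_t|\le1/n\qquad(t\le n').\tag{10}$$
All comparisons between $X_t$ and $x_t$ below are made on this event.

The trials after $n'$ form at most $k$ blocks. By (F3), any trajectory spends $O_u(k)$ of them in $[u,2u]$. Since $\psi$ is bounded and Lipschitz in $x$, we obtain
$$\Psi_n(\theta_0)=\sum_{t\le n}\chi_t\psi(x_t,I_t)+O_u(k).$$
The weights $\chi_t$ are predictable, so the sum is a centered martingale. Its variance is $O_u(\mathbb EH_n)=O_u(n/\Lambda_n)$. Once $u$ is fixed, Chebyshev's inequality gives (a).

By Lemma 4.2, $\operatorname{arcsinh}X_t(\theta)$ is $C$-Lipschitz in $\theta$. Together with (10), this gives a constant $\kappa>1$, independent of $u$, such that for $t\le n'$ and $\theta\in\Theta$,
$$\max(X_t(\theta),x_t)\ge\kappa\quad\Longrightarrow\quad 1/\kappa<X_t(\theta)/x_t<\kappa.\tag{11}$$

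**A pathwise bound on the slope.** Fix any $\theta\in\Theta$. We have
$$\dot\Psi_n=-\sum_t\chi_t\phi'(X_t)\dot X_t+\sum_{t:I_t=1}\chi_t(\phi/q)'(X_t)\dot X_t.\tag{12}$$
Put $m_t=X_t-\dot X_t$. Equation (7) and Lemma 4.2 give
$$J_t\dot X_t=X_t-m_{t+1},\qquad m_t=\lambda_tX_t+(1-\lambda_t)m_{t+1},\qquad|m_t|\le C(1+|X_t|).\tag{13}$$

A *descent* is a maximal interval $[s,s']\subset[1,n]$ such that $X_t\ge u$ on $[s,s']$ and $I_t=2$ on $[s,s')$. The descents partition $\{t\le n:X_t\ge u\}$. By maximality, $s=1$ or $I_{s-1}=1$. Hence $A_t=t-s$ on a descent, and $\chi_t$ is nondecreasing there.

A descent is *interrupted* if $I_{s'}=1$, and *complete* otherwise. For a complete descent, $X_{s'+1}<u$, either by maximality or because $X_{n+1}=0$. In that case $X_{s'}<u+2R\le2u$.

Along a descent, the steps have length at least $b_0$ and $\lambda_t\le Re^{-X_t}$ for $t<s'$. Thus $\sum_{s\le t<s'}\lambda_t(1+X_t)\le Ce^{-u/2}$, and (13) yields
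$$|m_t|\le CX_{s'},\qquad|m_t-m_{s'}|\le Ce^{-u/2}X_{s'}\qquad(s\le t\le s').\tag{14}$$
Let $\Gamma=-\sum_{t=s}^{s'}\chi_t\phi'(X_t)\dot X_t$. At most $Cu$ terms are nonzero, and $|\phi'|\le C/u$. By (14), $|\Gamma|\le C\chi_{s'}X_{s'}$. There are three cases.

1. *The descent is interrupted.* Then $\Gamma\ge-CX_{s'}$.

2. *The descent is complete and $X_s\le2u$.* Then $s'-s\le Cu$, so $\chi_{s'}\le Ce^{-\beta u}$ and $\Gamma\ge-Cue^{-\beta u}$.

3. *The descent is complete and $X_s>2u$.* Let $g(x)=\phi'(x)(x-m_{s'})$. Then $|g|\le C$ and $|g'|\le C/u$, and integration by parts gives $\int g=-u$. The intervals $[X_{t+1},X_t]$, for $s\le t\le s'$, cover $[u,2u]$ and have lengths in $[b,b(1+e^{-u})]$. Comparing the integral with its Riemann sum gives
$$\Big|\,b\sum_{t=s}^{s'}g(X_t)+u\Big|\le C.$$
When $X_t\le2u$, we have $1-C\beta\le\chi_t/\chi_{s'}\le1$, and (14) gives $|\phi'(X_t)\dot X_t-g(X_t)|\le C/u$. Hence $\Gamma\ge\chi_{s'}(u/b-C\beta u-C)$. Fix $\beta$ so that $C\beta\le1/(4R)$. For large $u$,
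$$\Gamma\ge\chi_{s'}\,u/(2R)>0.$$

Call a complete descent *long* if $X_s\ge u^3$. It then satisfies $s'-s\ge(u^3-2u)/(2R)\ge u^2$, so $\chi_{s'}=1$.

Now consider a nonzero term of the second sum in (12). It has $I_t=1$ and $X_t\in[u,2u]$, so $|(\phi/q)'(X_t)|\le CJ_t$. Since $X_{t+1}>u$, trial $t+1$ starts a descent $[t+1,s']$. By (13) and (14), the term is at most $C(X_t+X_{s'})$ in absolute value. If this descent is complete, then $X_{s'}\le2X_t$. Otherwise $s'$ is itself a pull of arm 1 at a level at least $u$. Distinct times $t$ give distinct $s'$.

In (12), keep the descents that end by $n'$, and the terms of the second sum whose following descent is kept. What remains comes from the trials after $n'$, at most one further descent and at most one further pull. By (F3) and Lemma 4.2, it is $O_u(k)$.

Let $S_n$ be the number of switches. Each complete descent starts a block, so there are at most $1+S_n$ of them. Using (11), we obtain
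$$\dot\Psi_n(\theta)\ge\frac u{2R}D(\theta)-Cue^{-\beta u}(1+S_n)-CB_n-O_u(k),\tag{15}$$
where $D(\theta)$ counts the long descents that end by $n'$, and
$$B_n=\sum_{t\le n}x_t\,\mathbb 1\{I_t=1,\ x_t\ge u/\kappa\}.$$

**The negative terms.** By (F2), $S_n$ is at most twice the number of expanding steps of $(x_t)$. Given the past, step $t$ is expanding with probability at most $Ce^{-|x_t|}$. The summands of $B_n$ have conditional mean at most $Ce^{-u/(4\kappa)}e^{-|x_t|/2}$ and bounded conditional second moments. Subtracting conditional means and using Proposition 4.3(a),
$$S_n\le CV_n+O_{\mathbb P}(\sqrt n),\qquad B_n\le Ce^{-u/(4\kappa)}V_n+O_{\mathbb P}(\sqrt n).\tag{16}$$

**The positive term.** Call a block of 2's *good* if $x_t\ge\kappa u^3$ at one of its trials and $x_t\le u/\kappa$ at a later one. By (11), a good block that ends by $n'$ contains a long descent, whatever the value of $\theta$. Thus $\inf_\Theta D\ge D^*-k$, where $D^*$ is the number of good blocks.

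We now work with the true parameter. Let $v=\log(\kappa u^3/a)$, which exceeds $s_0$ for large $u$. From a state $x\in[-s_0,s_0]$, define a word $\omega(x)$ in four stages.

1. Pull arm 1 until the state is at least $v$.
2. Pull arm 2, possibly zero times, until the state lies in $[v,v+2R)$.
3. Pull arm 1 once. The state now exceeds $\kappa u^3$.
4. Pull arm 2 until the state is at most $u/\kappa$, and then once more.

In stage 1, the pulls occur at states below $v$. After a bounded number of pulls, these states at least double at each step. The sum of their values of $-\log q$ is therefore at most $2v+C$, and stage 1 has probability at least $ce^{-2v}$.

In stages 2 and 4, the pulls occur at nonnegative states spaced by at least $b_0$. Each of these stages has probability at least $\prod_{j\ge0}(1+e^{-jb_0})^{-1}>0$. Stage 3 has probability at least $ce^{-v}$.

So $\omega(x)$ has probability at least $ce^{-3v}\ge cu^{-9}$. Its length is at most a deterministic number $n_u=O_u(1)$.

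For $t\le n-n_u$, let $Z_t$ indicate that $|x_t|\le s_0$ and that $\omega(x_t)$ is played from trial $t$. The variables $Z_t-\mathbb E[Z_t\mid\mathcal F_{t-1}]$ are centered, bounded, and uncorrelated at lags of at least $n_u$. Hence
$$\sum_tZ_t\ge cu^{-9}V_n-O_{\mathbb P}(\sqrt n).$$
If $Z_t=1$, one of the three blocks that follow the block of $t$ is good. By (F3), each block contains at most $C$ trials with $|x_t|\le s_0$. Therefore $D^*\ge c\sum_tZ_t$.

**Proof of (b).** Combining this with (15) and (16),
$$\inf_\Theta\dot\Psi_n\ge\big(cu^{-8}-Cue^{-\beta u}-Ce^{-u/(4\kappa)}\big)V_n-O_{\mathbb P}(\sqrt n).$$
It remains to fix $u$ large enough for the coefficient of $V_n$ to be positive. ∎

#### A.2.5 Proof of Theorem 4.1

(i) Take $\theta,\theta'\in\Theta$ at distance $2\delta\min(h,\varepsilon_n)$, and draw $w$ from $\mu_h$. By Proposition 4.4 and Lemma A.2(b), the two laws of $(I_1^n,x_{n+1}/\eta)$ are at total variation distance at most $C\delta$. The same holds for the two laws of $I_1^n$. Under one of them, the error of $\hat\theta$ is at least $\delta\min(h,\varepsilon_n)$ with probability at least $(1-C\delta)/2$. The supremum over $w$ is at least the average over $\mu_h$.

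(ii) Let $\delta=M^{-2/3}$. By Propositions 4.3(c) and 4.5(b), and since $\sqrt n=o(n/\Lambda_n)$, we have $\inf_\Theta\dot\Psi_n\ge c\delta n/\Lambda_n$ with probability at least $1-C\delta-o(1)$. The estimator (3) satisfies $|\Psi_n(\hat\theta)-\Psi_n(\theta_0)|\le2|\Psi_n(\theta_0)|$. On this event, therefore,
$$|\hat\theta-\theta_0|\le\frac{C\Lambda_n}{\delta n}\,|\Psi_n(\theta_0)|.$$
Proposition 4.5(a) now gives
$$\mathbb P(|\hat\theta-\theta_0|\ge M\varepsilon_n)\le C\delta+C(M\delta)^{-2}+o(1)\le CM^{-2/3}+o(1).\qquad∎$$

### A.3 For a decreasing learning rate: proof of Proposition 5.1

*Lower bound.* The parameter $\theta=\log\eta$ ranges over an interval of fixed length $\log(R/r)$, on which errors in $\theta$ and in $\eta_0$ are comparable. The proof of (6) applies with $a_{\min}=rn^{-\alpha}$. For each integer $j\ge0$, the sequence $(y_i)$ has at most $1+e^{-j}/a$ terms in $[j,j+1)$. Hence
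$$N\le2\log n+1+2/a\le Cn^\alpha.$$
The right-hand side of (6) is then at least $cn^{-\alpha}$ for large $n$.

*Upper bound.* Let $\Upsilon=\lfloor\gamma n^\alpha\rfloor$, so that $a\Upsilon\le1/8$. As in the proof of Proposition 4.1 of ALR,
$$q(F_1(x))\ge q(x)e^{-a/q(x)}\ge q(x)-a.$$
Thus $q(x_t)\ge q(1)-1/8\ge1/8$ for $t\le\Upsilon$. Up to that time, $x_t-w-a(t-1)$ is a martingale with increments bounded by $8a$. It follows that $\mathbb E(x_t-w-at)^2\le C/\Upsilon$.

Put $v_t=(1,t/\Upsilon)$ and $\xi=(w,a\Upsilon)$, which lies in $\Xi=[-1,1]\times[0,1]$. Define
$$U=\frac1\Upsilon\sum_{t\le\Upsilon}\mathbb 1_{I_t=1}\,v_t,\qquad Q(\xi')=\frac1\Upsilon\sum_{t\le\Upsilon}q(\xi'\cdot v_t)\,v_t .$$
The variables $\mathbb 1_{I_t=1}-q(x_t)$ are bounded martingale differences, and $q$ is Lipschitz. Hence $\mathbb E\|U-Q(\xi)\|^2\le C/\Upsilon$.

On $\Xi$, the Jacobian matrix of $-Q$ is symmetric and dominates $c\Upsilon^{-1}\sum_tv_tv_t^\top$, whose smallest eigenvalue is bounded below. Thus $\|Q(\xi')-Q(\xi)\|\ge c\|\xi'-\xi\|$ on $\Xi$. A minimizer $\hat\xi$ of $\|U-Q(\cdot)\|$ over $\Xi$ therefore satisfies $\mathbb E\|\hat\xi-\xi\|^2\le C/\Upsilon$. Take $\hat\eta_0=n^\alpha\hat\xi_2/\Upsilon$. ∎

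### A.4 Technical lemmas

**Lemma A.1 (Towers).** *Let $B\ge1$. Suppose that $|u_0|\le B$, that $u_j+1/B\le u_{j+1}\le B(1+e^{u_j})$ for all $j$, and that $u_{j+1}\ge e^{u_j/2}$ whenever $u_j\ge B$. There is an integer $d$, depending only on $B$, such that for all $j$,*
$$u_j\le\mathrm{tow}(j+d),\qquad u_{j+d}\ge\mathrm{tow}(j).$$
*In particular, the sequence first reaches a level $y\ge1$ at index $\log^* y+O(1)$.*

*Proof.* The sequence exceeds $\max(B,4e)$ after a bounded number of steps. For $y\ge e$, the inequality $u_j\ge\max(B,4y)$ implies $u_{j+1}\ge e^{2y}\ge4e^y$. For $y$ large in terms of $B$, the inequality $u_j\le y/2$ implies $u_{j+1}\le e^y/2$. Both bounds follow by induction. ∎

**Lemma A.2 (Classical inequalities).** *Let $(f_\theta)$ be a family of densities that is continuously differentiable in $\theta$ on a compact interval. Assume that its score is centered and that its Fisher information is at most $\bar{\mathcal I}$ on this interval.*

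*(a) If the interval has length $2\delta$, every estimator has maximal quadratic risk at least $(\bar{\mathcal I}+10\delta^{-2})^{-1}$.*

*(b) The total variation distance satisfies $\mathrm{TV}(f_\theta,f_{\theta'})\le\frac12|\theta-\theta'|\sqrt{\bar{\mathcal I}}$. The two error probabilities of any test between two laws sum to at least $1-\mathrm{TV}$.*

*Proof.* Part (a) is the van Trees inequality (Gill and Levit, 1995). It is applied to the prior proportional to $(\delta^2-(\theta-\theta_0)^2)_+^2$, where $\theta_0$ is the midpoint of the interval. This prior has information $10\delta^{-2}$.

For (b), the Cauchy–Schwarz inequality gives $\int|\dot f_\theta|\le\sqrt{\bar{\mathcal I}}$, which we integrate in $\theta$. The statement on tests is Le Cam's inequality (Tsybakov, 2009, Chapter 2). ∎
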